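# A Short Proof of the Mean-Field Limit for Mixture-of-Experts Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiang, Bordelon, Pehlevan and Hanin justify hyperparameter transfer in Mixture-of-Experts (MoE) networks by a three-level mean-field limit of training, which they derive from a formal path integral. We give a short rigorous proof of this limit for any fixed number of gradient steps. The proof takes the limit of the two Gaussian weight operators once, independently of training, and then checks that every operation of the network preserves convergence. It covers hard top-$K$ routing with load balancing, fixed or diverging depth and expert size, and both the neural ODE and neural SDE regimes. In continuous time, we show that the hard-routed flow can fail to exist, and we prove the limit for soft routing in the ODE regime.

## 1 Introduction

Hyperparameters can be expected to transfer between models of different sizes when the models approximate the same training dynamics. An MoE network has four sizes: width $N$, depth $L$, expert count $E$ and expert size $N_e$. The main theoretical result of Jiang et al. [1, Section 4 and Appendix E] is that, as these sizes grow, training has a deterministic limit. This limit depends on their ratios only through the sparsity $\kappa$ and
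$$\alpha=\lim \frac{N}{LEN_e}.$$
Their derivation uses dynamical mean-field theory (DMFT). It introduces order parameters and their conjugates, forms three nested partition functions, and takes a formal saddle point. Our contributions are the following.

**An elementary proof.** The argument has two main ingredients. Lemma 2 finds the limit of a Gaussian matrix by testing it on fixed orthonormal bases. Lemma 3 controls all depths at once by bisection. We use no path integral or cavity expansion, invert no Gram matrix of features, and estimate the trained finite network only in $L^2$.

**All regimes together.** The same argument treats $\alpha=0$ and $\alpha>0$, with $L$ and $N_e$ fixed or diverging.

**Hard routing.** The derivation in [1] presumes that some threshold selects exactly a fraction $\kappa$ of the experts. We prove this. We also prove that the discontinuous forward pass has a unique solution at infinite depth.

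**Scope.** The result in [1] has no formal statement or regularity hypotheses, so we supply them. It is derived for gradient flow, with a remark that it extends to discrete steps. We prove the discrete version, because the hard-routed flow need not have a solution (Proposition 2). Our continuous-time result is narrower: it requires soft routing and $\alpha=0$. We do not prove the heuristic error rates of [1, Appendix E.1].

## 2 Related backgrounds

**Mixture of Experts.** The DMFT calculations in [1] and [2] follow the method of [3]. Chaintron, Chizat and Maass [6, Section 4] propose a nested Mean ODE as a candidate MoE limit. These treatments are formal, and we know of no earlier proof of the joint limit. A rigorous many-expert limit for a single mixture appears in [8].

**Dense residual networks.** The closest proofs are those of [4, 5, 6]. They treat dense blocks with $\alpha=0$, and pass first to a Mean ODE of finite width and then to infinite width. They obtain rates, which we do not. From [6] we take the description of the limit as a network with isonormal Gaussian weights, and the recovery of DMFT by integration by parts. That paper also groups layers and proves a quasi-Lipschitz gradient bound, similar to the one in our Appendix D. Gibson and Reisinger [7] control projections of the error up to the square of its norm, and Appendix B uses a related mechanism.

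**Gaussian operators.** At fixed depth, [9] represents a weight matrix by isonormal maps and their adjoints, as we do in (6). Earlier operator descriptions appear in [10, 11]. Lemma 2 uses the conditioning technique of [12, 13], and comparison with independent samples is the usual coupling in propagation of chaos [14]. Triangular truncation is classical [15], and the bisection in Lemma 3 is of Rademacher–Menshov type.

## 3 Scaling setup for MoE models

### 3.1 Model setup

We use the normalization of [1, Appendix E]. Let $H=\mathbb R^N$ with $\langle h,h'\rangle=h\cdot h'/N$. Let $S$ be the set of all $n=LEN_e$ hidden neurons, with the uniform probability. A *field* is an element of $L^2(S)$. We write $\{\cdot\}$ for the average within an expert and $[\cdot]$ for the average within a layer. An *expert field* is constant on each expert.

Each neuron has weights $u,v\in H$, and each expert has a router $r\in H$ and a bias $b\in\mathbb R$. Initially $r=0$, and all other entries are independent:

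- those of $u$ and $v$ are $\mathcal N(0,N)$;
- those of the embedding $W\in H^D$ and the readout $w\in H$ are $\mathcal N(0,1)$;
- the biases $b_0$ have a common law.

On an input $x\in\mathbb R^D$, the forward and backward passes are
$$\begin{aligned}h^{(0)}&=Wx,& h^{(\ell+1)}&=h^{(\ell)}+L^{-1}[yv],& f&=\langle w,\psi(h^{(L)})\rangle,\\ g^{(L)}&=w\psi'(h^{(L)}),& g^{(\ell)}&=g^{(\ell+1)}+L^{-1}[du+\rho r].\end{aligned}\tag{1}$$
In layer $\ell$ we have set $a=\langle u,h^{(\ell)}\rangle$, $p=\langle r,h^{(\ell)}\rangle$, $z=\langle v,g^{(\ell+1)}\rangle$ and
$$y=s\sigma(p)\phi(a),\qquad d=s\sigma(p)\phi'(a)z,\qquad \rho=s\sigma'(p)\{\phi(a)z\}.\tag{2}$$
The *mask* $s=\operatorname{top}(q)$ marks the $K$ experts of each layer with the largest scores $q=\sigma(p)+b$. Ties are broken arbitrarily. The map $\psi$ is the identity or $\phi$, since both occur in [1].

**Training.** Each step uses a prescribed finite batch. With $\Delta=-\mathrm{loss}_x'(f)$, and with averages over that batch,
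$$\begin{aligned}(u,v,r,W,w)&\mathrel{+}=\eta\operatorname{avg}\ \Delta\cdot\big(d\,h^{(\ell)},\ y\,g^{(\ell+1)},\ \rho\,h^{(\ell)},\ g^{(0)}x^\top,\ \psi(h^{(L)})\big),\\ b&\mathrel{+}=\eta_b\operatorname{avg}(\kappa-s).\end{aligned}\tag{3}$$
Number the pairs (step, input) chronologically by $\mu,\nu$. Let $\gamma_{\mu\nu}$ be $\eta\Delta_\nu$ divided by the batch size if $\nu$ belongs to an earlier step than $\mu$, and zero otherwise.

**Assumptions.** The losses are $C^1$, and $b_0$ has a bounded density. The functions $\sigma,\phi$ are $C^2$, with $\sigma,\sigma',\sigma'',\phi',\phi''$ bounded. Either $\phi$ is bounded, or $N+\log(LE)=O(N_e)$. The second case includes GELU experts of the shapes used in practice.

### 3.2 Operator form

Write $u=u_0+\tilde u$ and $v=v_0+\tilde v$, where $u_0,v_0$ are the initial weights. Define operators from $H$ to fields by
$$Uh=\langle u_0,h\rangle,\quad Vg=\langle v_0,g\rangle,\quad Xh=\big(Uh+\langle\tilde u,h\rangle,\ \langle r,h\rangle\big),\quad Yg=Vg+\langle\tilde v,g\rangle.$$
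Give layer $\ell$ a depth $\tau_\ell\in[\ell/L,(\ell+1)/L)$. Let $1_I$ restrict a field to depths in the interval $I$. The residual streams are then
$$h^\tau=Wx+Y^*(1_{<\tau}y),\qquad g^\tau=g^1+X^*\big(1_{\ge\tau}(d,\rho)\big),\qquad g^1=w\psi'(h^1).\tag{4}$$
A neuron at depth $\tau$ reads $h^\tau$ and $g^{\tau+}$, where the latter uses $1_{>\tau}$.

For an operator $G$ on fields and a finite partition $\pi$ of depth into intervals, put
$$G_\pi=\sum_{I,I'\in\pi,\ I>I'}1_IG1_{I'}.$$
Let $T=(XY^*)_\pi$ for any $\pi$ that separates the layers. Then
$$(a,p)=XWx+Ty,\qquad z=Yg^1+T^*(d,\rho).\tag{5}$$
No model size appears explicitly in (2)–(5).

## 4 Dynamical mean field theory

**The limit network.** The limit consists of the same equations on different spaces. A point of $S$ is now a triple $(\tau,b_0,\omega)$ with independent components.

- The depth $\tau$ is uniform on $[0,1)$, or on $\{0,1/L,\dots,1-1/L\}$ if $L$ is fixed.
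- The bias $b_0$ has its initial law.
- The sequence $\omega=(\omega_i^U,\omega_i^V)_{i\ge1}$ consists of independent standard Gaussians.

The average $\{\cdot\}$ integrates out $\omega$, and $[\cdot]$ integrates out $(b_0,\omega)$. If $N_e$ is fixed, we instead take $N_e$ copies of $\omega$. The first is the neuron's own, and $\{\cdot\}$ averages over cyclic shifts.

Let $H$ be the $L^2$ space generated by independent standard Gaussians $W_1,\dots,W_D,w$ and $(\zeta_i^U,\zeta_i^V)_{i\ge1}$. Choose orthonormal bases $(e_i)$ of $H$ and $(F_i)$ of $L^2(S)$ such that

- $e_i$ depends only on $W,w$ and the $\zeta_j$ with $j<i$;
- $F_i$ depends only on $\tau,b_0$ and the $\omega_j$ with $j\le i$.

To obtain them, take product bases and put at each position the first unused element that is allowed there.

Define isometries $\Gamma_U:H\to L^2(S)$ and $J_U:L^2(S)\to H$ by $\Gamma_Ue_i=\omega_i^U$ and $J_UF_i=\zeta_i^U$. Define $\Gamma_V,J_V$ likewise, and set
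$$U=\Gamma_U+\sqrt\alpha\,J_U^*,\qquad V=\Gamma_V+\sqrt\alpha\,J_V^*.\tag{6}$$
Routing becomes $\operatorname{top}(q)=1\{q\ge q_\star(\tau)\}$, where $q_\star$ is chosen so that $[\operatorname{top}(q)]=\kappa$. For continuous depth, $T$ is the norm limit of $(XY^*)_\pi$ as the mesh tends to zero. We will prove that both exist.

**Convergence.** We compare the two networks by sampling. Draw the $\tau_\ell$ independently and uniformly in their intervals, or take $\tau_\ell=\ell/L$ if $L$ is fixed. Give each hidden neuron an independent $\omega$ and each residual coordinate an independent $\zeta$. Use the actual initial values of $b_0,W,w$.

Evaluating a limit field or vector $F$ on these samples gives a finite one, $\widehat F$. Marking finite objects by $N$, we write
$$F_N\rightsquigarrow F\qquad\text{if}\qquad\|F_N-\widehat F\|\to0\ \text{ in probability}.$$

**Theorem 1.** *Let $N,E\to\infty$ with $K/E\to\kappa\in(0,1]$ and $N/n\to\alpha<\infty$. Let each of $L,N_e$ be fixed or tend to infinity. For any fixed number of training steps, the following hold.*

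*(i) The limit network has a unique trajectory.*

*(ii) The samples can be coupled to the initial weights so that every field and stream vector converges in the sense $\rightsquigarrow$. In particular, the outputs and the kernels*
$$C^h_{\mu\nu}=\langle h_\mu^\tau,h_\nu^\tau\rangle,\qquad C^g_{\mu\nu}=\langle g_\mu^{\tau+},g_\nu^{\tau+}\rangle$$
*converge in probability to deterministic limits.*

*(iii) The limit obeys the three-level DMFT equations, with bounded deterministic response functions $A,B,R,R'$ of depth. Within an expert,*
$$a_\mu=\chi_\mu+\sum_{\nu<\mu}(\alpha A_{\mu\nu}+\gamma_{\mu\nu}C^h_{\mu\nu})d_\nu,\qquad z_\mu=\xi_\mu+\sum_{\nu\le\mu}(\alpha B_{\mu\nu}+\gamma_{\mu\nu}C^g_{\mu\nu})y_\nu,\tag{7}$$
*where at each depth $\chi,\xi$ are independent centered Gaussian families with covariances $C^h,C^g$. Across experts,*
$$p_\mu=\sum_{\nu<\mu}\gamma_{\mu\nu}C^h_{\mu\nu}\rho_\nu,\qquad s_\mu=1\{\sigma(p_\mu)+b_\mu\ge q_{\star,\mu}\},\qquad[s_\mu]=\kappa.\tag{8}$$
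*On the residual stream, with integrals against the law of depth,*
$$\begin{aligned}h_\mu^\tau&=h_\mu^0+\sqrt\alpha\,\beta_\mu^\tau+\int_{[0,\tau)}\sum_{\nu<\mu}\big(R_{\mu\nu}+\gamma_{\mu\nu}[y_\mu y_\nu]\big)g_\nu^{+},\\ g_\mu^\tau&=g_\mu^1+\sqrt\alpha\,\beta_\mu'^{\,\tau}+\int_{[\tau,1)}\sum_{\nu\le\mu}\big(R'_{\mu\nu}+\gamma_{\mu\nu}[d_\mu d_\nu+\rho_\mu\rho_\nu]\big)h_\nu.\end{aligned}\tag{9}$$
*Here $\beta,\beta'$ are independent centered Gaussian processes with independent increments and covariance densities $[y_\mu y_\nu]$ and $[d_\mu d_\nu]$.*

Appendix A identifies the responses with mean derivatives. In the notation of [1], $a=h_k$, $d=\sigma g_k$, $\rho=\dot\sigma\mathcal A$ and $[y_\mu y_\nu]=M_{\sigma\sigma C_\phi}$. The router term $[\rho_\mu\rho_\nu]$ occurs in the expansion of the backward pass in [1], although the final display there omits it.

The four observations of [1, Section 4] follow.

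1. If $N_e/N$ stays between positive constants, then $\alpha=0$, and the limit does not depend on this ratio.
2. At a given $\kappa$, all scalings with $\alpha=0$ in which the four sizes diverge have the same limit.
3. At infinite depth, (9) is an ODE if $\alpha=0$ and an SDE if $\alpha>0$.
4. The expert size may stay fixed. The ratio $E/N$ then enters only through $\alpha$, and drops out when $LE/N\to\infty$.

**Proposition 2 (continuous time).** *Replace (3) by the corresponding differential equation.*

*(a) Fix a finite network with $0<K<E$, $\kappa=K/E$ and one training input. There is $t_0>0$ such that, for all large $\eta_b$, no absolutely continuous solution exists on $[0,t_0]$, however ties are broken.*

*(b) In the setting of Theorem 1, let $K=E$ and $\alpha=0$. Let $\phi$ be bounded, and let the losses be nonnegative with locally Lipschitz derivatives. Then the limit network has a unique gradient flow. The outputs and kernels of the finite flow converge to those of the limit in probability, uniformly on bounded time intervals.*

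## 5 Proof of convergence

We take $\phi$ bounded. Appendix C gives the changes for the other case.

**Notation.** Constants $C$ do not depend on the diverging sizes, and "whp" means with probability tending to one. We use one random matrix estimate [16, Theorem II.13]: a $k\times k'$ standard Gaussian matrix $G$ satisfies
$$\mathbb P\big(\|G\|>\sqrt k+\sqrt{k'}+t\big)\le e^{-t^2/2}.\tag{10}$$
In particular, $\|U_N\|,\|V_N\|\le2+\sqrt\alpha$ whp. For operators, $G_N\rightsquigarrow G$ means that $F_N\rightsquigarrow F$ implies $G_NF_N\rightsquigarrow GF$, and that the same holds for the adjoints.

### 5.1 Sampling

**Lemma 1.** *(a) Under $\rightsquigarrow$, inner products converge in probability. The relation is preserved by linear combinations, by $1_I$, by $\{\cdot\}$ and $[\cdot]$, and by continuous pointwise maps of at most linear growth.*

*(b) Let $q$ be an expert field whose law at almost every depth has no atoms, and let $s=\operatorname{top}(q)$. For every $\varepsilon>0$ there is $\delta>0$ such that, whp, all expert fields $q'$ with $\|q'-\widehat q\|\le\delta$ satisfy $\|\operatorname{top}(q')-\widehat s\|\le\varepsilon$.*

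*Proof.* (a) Averaging $\widehat F$ over neurons, experts or depths has mean square sampling error at most $\|F\|^2/N_e$, $\|F\|^2/E$ or $\|F\|^2/L$, respectively. The error is zero when the size in question is fixed. Since $\mathbb E\|\widehat F\|_1=\|F\|_1$, truncation extends this law of large numbers to $L^1$, and hence to products. On $H$ we use the ordinary law of large numbers.

For a continuous map $\Psi$ of linear growth, use
$$|\Psi(x)-\Psi(x')|\le\varepsilon+C_{\varepsilon,k}|x-x'|+C(1+|x'|)1_{|x'|>k}$$
with $x=F_N$ and $x'=\widehat F$. Then let $k\to\infty$ and $\varepsilon\to0$.

(b) Put $s'=1\{q'\ge q_\star\}$. In each layer the sets marked by $s'$ and $\operatorname{top}(q')$ are nested, so they differ on a fraction $|[s']-K/E|$. Therefore
$$\|\operatorname{top}(q')-\widehat s\|^2\le2\|s'-\widehat s\|^2+\|[\widehat s]-K/E\|_1.\tag{11}$$
The last term tends to zero by (a). Also, $\|s'-\widehat s\|^2$ is at most $\delta^2/t^2$ plus the fraction of experts with $|\widehat q-q_\star|\le t$. Choose $t$ small, and then $\delta$. ∎

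We also use an immediate consequence of (a). Suppose that for every $\varepsilon$ there is a pair $F_N'\rightsquigarrow F'$ with $\|F-F'\|\le\varepsilon$ and $\|F_N-F'_N\|\le\varepsilon$ whp. Then $F_N\rightsquigarrow F$. The same holds for operators approximated in norm.

### 5.2 Gaussian weights

**Lemma 2.** *There is a coupling under which $U_N\rightsquigarrow U$ and $V_N\rightsquigarrow V$.*

*Proof.* We construct the samples of $\omega$ and $\zeta$ in rounds. At the start of round $i$, the vector $\widehat e_i$ is known. Orthonormalize it against its predecessors to get $e_i'$, and reveal $U_Ne_i'$ and $V_Ne_i'$. As explained below, this supplies $\widehat\omega_i$, and hence $\widehat F_i$. Orthonormalize that field to get $F_i'$, and reveal $U_N^*F_i'$ and $V_N^*F_i'$. This supplies $\widehat\zeta_i$. If orthonormalization degenerates, use any new unit direction.

Let $P_i$ and $Q_i$ project onto the spans of $e_1',\dots,e_i'$ and $F_1',\dots,F_i'$. By rotation invariance, each query reveals one column or row of the unrevealed block. The rest of that block remains Gaussian and independent of the past. Filling in the missing directions with independent Gaussians, we can write
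$$(1-Q_{i-1})U_Ne_i'=(1-Q_{i-1})\widehat\omega_i^U,\qquad(1-P_i)U_N^*F_i'=\sqrt{N/n}\,(1-P_i)\widehat\zeta_i^U,$$
where each new vector is standard Gaussian and independent of the past. Do the same for $V_N$. After $\min(N,n)$ rounds, draw the remaining samples independently. The samples then have the required law.

Earlier queries determine the other components:
$$\begin{aligned}U_Ne_i'&=(1-Q_{i-1})\widehat\omega_i^U+\sqrt{N/n}\sum_{j<i}\langle\widehat\zeta_j^U,e_i'\rangle F_j',\\ U_N^*F_i'&=\sqrt{N/n}\,(1-P_i)\widehat\zeta_i^U+\sum_{j\le i}\langle\widehat\omega_j^U,F_i'\rangle e_j'.\end{aligned}$$
The limit bases are orthonormal, so $e_i'\rightsquigarrow e_i$ and $F_i'\rightsquigarrow F_i$. By the choice of bases, $\langle\zeta_j^U,e_i\rangle=0$ for $j\ge i$ and $\langle\omega_j^U,F_i\rangle=0$ for $j>i$. Thus the projected terms vanish in the limit, and the right sides converge to $Ue_i$ and $U^*F_i$. Linearity, density and the bound on $\|U_N\|$ finish the proof. ∎

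### 5.3 Depth

**Lemma 3.** *Let $m$ be a finite measure on depth with $\|1_IG1_I\|\le m(I)^{1/4}$ for all intervals $I$. Then, for every partition $\pi$ and every refinement $\pi'$ of it,*
$$\|1_IG_\pi1_I\|\le13\,m(I)^{1/4},\qquad\|G_{\pi'}-G_\pi\|\le13\max_{I\in\pi}m(I)^{1/4}.$$

*Proof.* Induct on the number of cells that $\pi$ cuts out of $I$. Choose a median cell $I_0$, so that the parts $I_-$ and $I_+$ on either side each have measure at most $m(I)/2$. Then
$$1_IG_\pi1_I=\big(1_{I_-}G_\pi1_{I_-}\oplus1_{I_+}G_\pi1_{I_+}\big)+1_{I_0\cup I_+}G1_{I_-}+1_{I_+}G1_{I_0}.$$
Its norm is at most $(13\cdot2^{-1/4}+2)\,m(I)^{1/4}\le13\,m(I)^{1/4}$. Finally, $G_{\pi'}-G_\pi=\bigoplus_{I\in\pi}1_IG_{\pi'}1_I$. ∎

**Lemma 4.** *The following holds in the limit network and, whp, in the finite one, uniformly for $\tilde u,\tilde v,r$ in a fixed ball of $L^2(S;H)$.*

*(a) Lemma 3 applies to $G=XY^*$ with*
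$$m(I)=C\int_S1_I\big(1+\|\tilde u\|^2+\|\tilde v\|^2+\|r\|^2\big).$$
*In particular, $T$ exists.*

*(b) Let $\Psi$ act separately on each layer, with a fixed Lipschitz constant in $L^2$, and let $c$ be given. The iterates of $y\mapsto\Psi(c+Ty)$ converge to a unique fixed point $y$, and every $y'$ satisfies*
$$\|y'-y\|\le C\|y'-\Psi(c+Ty')\|.\tag{12}$$
*The same holds with $T^*$ in place of $T$.*

*Proof.* (a) Terms containing a trained weight contribute at most $C(\|1_I\tilde u\|+\|1_I\tilde v\|+\|1_Ir\|)$ to $\|1_IXY^*1_I\|$. It remains to show that
$$\|1_IUV^*1_I\|\le C|I|^{1/4},$$
where $|I|$ is the fraction of neurons in $I$. In the limit this follows from (6), since $J_U^*J_V=0$ and $\|1_I\Gamma_U\|=\|1_I\Gamma_V\|=|I|^{1/2}$.

In the finite network the block is $G_1G_2^\top/n$, where $G_1,G_2$ are independent standard Gaussian matrices with $k=n|I|\ge1$ rows. Given $G_2$, it has the law of $G_3(G_2G_2^\top)^{1/2}/n$, with $G_3$ a $k\times k$ standard Gaussian matrix. Whp $\|G_2\|\le C\sqrt n$ for all $I$. Apply (10) to $G_3$ with $t=n^{1/4}$, and take a union bound over at most $n^2$ intervals. The block norms are at most
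$$C(2|I|^{1/2}+n^{-1/4})\le3C|I|^{1/4}.$$

(b) Cut depth at quantiles of $m$ into a bounded number of intervals $I_1<I_2<\cdots$. We can arrange that each is either a single point, where $1_IT1_I=0$, or has $\operatorname{Lip}(\Psi)\|1_IT1_I\|\le1/2$.

If two fields differ by $\varepsilon_j$ in norm on $I_j$, their images differ there by at most $\varepsilon_j/2+C\sum_{i<j}\varepsilon_i$. For a small constant $\lambda$, the map is therefore a $3/4$-contraction in the equivalent norm $\sum_j\lambda^j\|1_{I_j}\cdot\|$. This gives (12). For $T^*$, reverse the order of depth. ∎

### 5.4 Induction over passes

Assume Theorem 1 for all $\nu<\mu$. Then the current $\gamma,W,w,b$ converge.

**Trained operators.** By (3),
$$(\tilde u,\tilde v,r)=\sum_{\nu<\mu}\gamma_{\mu\nu}\big(d_\nu h_\nu^\tau,\ y_\nu g_\nu^{\tau+},\ \rho_\nu h_\nu^\tau\big).$$
Fix a partition $\pi$. On each cell, freeze $h_\nu$ at the left endpoint and $g_\nu$ at the right endpoint. The trained parts of $X,Y$ become finite sums of rank-one operators, which converge by Lemma 1.

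By (4), freezing changes $\tilde u,\tilde v,r$ in $L^2(S;H)$ by at most
$$C\max_{I\in\pi,\ \nu<\mu}\|1_I(y_\nu,d_\nu,\rho_\nu)\|.$$
If $L\to\infty$, a fine partition makes this quantity and $\max_{I\in\pi}m(I)$ small, both in the limit and whp in the finite network. If $L$ is fixed, the partition into layers makes no error. Lemma 2 therefore gives $X_N\rightsquigarrow X$ and $Y_N\rightsquigarrow Y$. Approximating $T$ by $(XY^*)_\pi$ and using Lemma 3 gives $T_N\rightsquigarrow T$.

**Passes with a given mask.** Impose masks $s_N\rightsquigarrow s$. By (2) and (5), the forward pass is the equation
$$y=\Psi(XWx+Ty),\qquad\Psi(a,p)=s\sigma(p)\phi(a).$$
Lemma 4 solves it in the limit. Insert $\widehat y$ into the finite equation. Its residual tends to zero, because every operation in the equation preserves $\rightsquigarrow$. By (12), $y_N\rightsquigarrow y$.

The backward pass is treated identically, with $T^*$ and the map $z\mapsto(d,\rho)$ from (2). Equations (4) and (5) give the convergence of all remaining quantities.

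**The mask.** If $K=E$, then $s=1$, and parts (i) and (ii) are already proved. Otherwise, an expert's initial bias affects its weights only through finitely many past routing decisions. Its score therefore has no atoms, as Appendix A verifies while proving (iii).

For fixed $L$, apply Lemma 1(b) to one layer after another. For $L\to\infty$, Appendix B shows that there is a unique self-consistent mask $s$ and that $s_N\rightsquigarrow s$. This completes the induction. ∎

## 6 Conclusions and future directions

The mean-field limit of an MoE network is the same network with its initial weights replaced by (6). Its three levels come from the three averages $\langle\cdot\rangle$, $[\cdot]$ and $\{\cdot\}$. The following questions are not settled here.

1. Do the rates predicted in [1] hold, and does the limit extend to population losses?
2. Does soft-routed gradient flow converge when $\alpha>0$? Does the hard-routed flow converge under a relaxed notion of solution?
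3. Can unbounded activations be allowed when the experts are much narrower than the residual stream?

## A DMFT equations

This appendix concerns only the limit network. Put
$$\chi_\mu=\Gamma_Uh_\mu^\tau,\quad\xi_\mu=\Gamma_Vg_\mu^{\tau+},\quad\beta_\mu^\tau=J_V(1_{<\tau}y_\mu),\quad\beta_\mu'^{\,\tau}=J_U(1_{\ge\tau}d_\mu).$$
These have the Gaussian laws stated in Theorem 1. The formula for $p_\mu$ and all terms containing $\gamma$ come from the expansion of $\tilde u,\tilde v,r$ in Section 5.4. It remains to compute the adjoints in (6), which we do by induction over passes.

**Routing patterns.** An expert's *pattern* is the list of its mask values so far. Let $Z$ list a neuron's Gaussians $\chi_\nu,\xi_\nu$ so far. For fixed $N_e$, include those of every neuron in its expert. At each depth, $Z$ is independent of $b_0$.

Call a field *tame* if, at each depth and on each pattern, it equals a $C^1$ function of $Z$ alone. We require the value and gradient to be bounded by $C(1+|Z|)^C$, uniformly in depth.

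By (2), (7) and (8), the fields of earlier passes are tame. So is $q-b_0$ for the current score $q$, and this remains true if its overlaps $C^h_{\mu\nu}$ are replaced by any bounded functions of depth. Write $q=b_0+q^\epsilon(Z)$ on the past pattern $\epsilon$. Summing over patterns gives, for any number $c$ and function $t(Z)\ge0$,
$$\mathbb P\big(|q-c|\le t(Z)\mid\tau,Z\big)\le\sum_\epsilon\mathbb P\big(|b_0+q^\epsilon(Z)-c|\le t(Z)\mid\tau,Z\big)\le Ct(Z).\tag{13}$$
Thus the scores have no atoms, and $q_\star$ exists. For $\kappa=1$ we take $q_\star=-\infty$.

**Integration by parts.** A pattern occurs exactly when $b_0$ lies in an interval whose endpoints are maxima and minima of finitely many functions $q_\star-q^\epsilon(Z)$. Averaging a tame field $F$ over $b_0$ therefore gives a locally Lipschitz function of $Z$ with polynomially bounded gradient. Gaussian integration by parts yields, for all $e\in H$,
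$$[F\,\Gamma_Ve]=\sum_\nu R_\nu\langle g_\nu^{\tau+},e\rangle,\qquad[F\,\Gamma_Ue]=\sum_\nu R_\nu'\langle h_\nu^\tau,e\rangle.\tag{14}$$
The coefficients are the mean derivatives of the averaged function in $\xi_\nu$ and $\chi_\nu$. Their bounds are linear in the bounds on $F$ and its gradient. If $Z$ is degenerate, mollify first and take a limit point of the coefficients.

When $N_e\to\infty$, patterns do not depend on $Z$, and the coefficients are simply $[\partial F/\partial\xi_\nu]$ and $[\partial F/\partial\chi_\nu]$.

**Responses of the stream.** Call $e\in H$ *regular* if
$$\sqrt\alpha\,J_U^*e=\alpha\sum_\nu A_\nu d_\nu,\qquad\sqrt\alpha\,J_V^*e=\alpha\sum_\nu B_\nu y_\nu,$$
where the $A_\nu,B_\nu$ are bounded functions of depth and the sums run over fields already computed. The initial $W,w$ are regular, as are $\sqrt\alpha\,\beta_\nu^\tau$ and $\sqrt\alpha\,\beta_\nu'^{\,\tau}$. We include in the induction that all earlier stream vectors are regular, with uniform bounds.

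Fix a current mask of the threshold form above, and run the iteration of Lemma 4 from $y=0$. Suppose an iterate $y$ satisfies the first identity in (14), with bounded coefficients $R(\tau)$. By (4) and (6), its stream $h$ is given by (9). Since $J_U^*J_V=0$, regularity of the earlier streams gives
$$\sqrt\alpha\,J_U^*h^\tau=\alpha\sum_\nu A_\nu(\tau,\cdot)\,d_\nu,\qquad|A(\tau,\cdot)|\le C\Big(1+\int_{[0,\tau)}|R|\Big).$$
For continuous depth, $A$ is continuous in its first argument, uniformly in the second. Refining the partition that defines $T$ therefore gives the first equation of (7), with coefficients $A(\tau,\tau)$.

The next iterate is then tame, with gradient bound linear in $1+|A(\tau,\tau)|$. By (14), its coefficients satisfy
$$|R^{\rm new}(\tau)|\le C_1\Big(1+\int_{[0,\tau)}|R|\Big).$$
Hence every iterate has $|R(\tau)|\le C_1e^{C_1\tau}$. The fields admitting coefficients with this bound form a closed subset of $L^2(S)$, so the fixed point is among them. This proves the forward equations and the regularity of $h_\mu^\tau$.

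By (9), every stream vector is a Gaussian element of $H$ plus a linear combination of terminal vectors $g_\nu^1$. Inductively, $g_\mu^1=w\psi'(h_\mu^1)$ is a $C^1$ function, with polynomially bounded gradient, of finitely many regular and jointly Gaussian elements. Integration by parts shows that it is regular.

Now repeat the iteration argument backward, with $(d,R',B)$ in place of $(y,R,A)$. The field $d$ is linear in $z$, so its value and gradient bounds are linear in $1+|B|$. The coefficients $[dd_\nu+\rho\rho_\nu]$ are bounded in $L^1$ over depth, because the iterates are bounded in $L^2$. We obtain $|R'(\tau)|\le C_1e^{C_1(1-\tau)}$. This gives the backward equations and the regularity of $g_\mu^\tau$.

By this construction, $\sqrt\alpha A_{\mu\nu}$ is the mean derivative of $h_\mu^\tau$ with respect to the increment of $\beta'_\nu$ at $\tau$. The same relation holds between $\sqrt\alpha B_{\mu\nu}$, $g_\mu^{\tau+}$ and $\beta_\nu$. If covariances are singular, individual response coefficients need not be unique, but the sums in (7) and (9) are. ∎

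## B Top-K operation at infinite depth

Fix the earlier passes. The current mask depends on the current stream only through the overlaps $c_\nu(\tau)=\langle h_\nu^\tau,h^\tau\rangle$. Given a candidate $c$, impose the mask
$$s(c)=\operatorname{top}\Big(\sigma\Big(\sum_\nu\gamma_{\mu\nu}c_\nu\rho_\nu\Big)+b\Big),$$
and let $\Phi(c)$ be the overlaps of the resulting forward pass. Self-consistent masks correspond to fixed points of $\Phi$.

**Existence.** Since $y$ is bounded, (4) gives $\|h^\tau-h^{\tau'}\|\le C|\tau-\tau'|^{1/2}$ for every mask. So $\Phi$ maps into a fixed ball $\mathcal C$ of $1/2$-Hölder functions. This ball is convex, and compact in the uniform norm.

The map $c\mapsto s(c)$ is continuous by (13) and the argument for (11). The pass is Lipschitz in the mask by (12). Thus $\Phi$ is a continuous self-map of $\mathcal C$, and Schauder's theorem gives a fixed point.

**Uniqueness.** Take two solutions, mark one by a bar, and write $\delta y=y-\bar y$ and $\delta h=h-\bar h$. Appendix A applies to both. Let $F$ range over the fields $y_\nu$, the field $\bar y$, and all $\Gamma_Ve$ with $\|e\|\le1$. Define
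$$\lambda(\tau)=\sup_F\big|[F\,\delta y]\big|,\qquad\Lambda(\tau)=\int_0^\tau\lambda.$$
We need three estimates.

First, let $e$ be $h_\nu^\tau$ or $\bar h^\tau$. By regularity, $Ye$ is $\Gamma_Ve$ plus a combination of the $y_\nu$ and $\bar y$, with bounded coefficients depending only on depth. Hence
$$|\langle e,\delta h^\tau\rangle|=|\langle Ye,1_{<\tau}\delta y\rangle|\le C\Lambda(\tau).\tag{15}$$

Second, (15) gives $|p-\bar p|\le C\Lambda(1+|Z|)^C$. The nesting argument for (11), together with (13), then bounds the fraction of changed decisions at depth $\tau$. Applying (12) to the network below that depth, we get
$$[|s-\bar s|]\le C\Lambda(\tau),\qquad\|\delta h^\tau\|^2\le C\|1_{<\tau}(s-\bar s)\|^2\le C\Lambda(\tau).\tag{16}$$

Third, $\delta h^\tau=\sqrt\alpha J_V(1_{<\tau}\delta y)+\int_0^\tau\mathcal D$ with $\|\mathcal D(\tau)\|\le C\lambda(\tau)$. Therefore $a-\bar a=\Gamma_U\delta h^\tau+\varepsilon$, where
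$$\varepsilon=\sqrt\alpha\int_0^\tau J_U^*\mathcal D+\sum_\nu\gamma_{\mu\nu}\langle h_\nu^\tau,\delta h^\tau\rangle d_\nu.$$
Minkowski's inequality and (15) give $\|1_{<\tau}\varepsilon\|\le C\Lambda(\tau)$.

Now pass from $y$ to $\bar y$ in four moves, testing each change against $F$.

1. Replacing $s$ by $\bar s$ costs at most $C\Lambda\sqrt{\log(\mathrm e+1/\Lambda)}$ by (16), since $F$ is bounded or Gaussian.
2. Replacing $p$ by $\bar p$ costs at most $C\Lambda$.
3. Removing $\varepsilon$ costs at most $C[\varepsilon^2]^{1/2}$.
4. By Taylor's theorem, removing $\Gamma_U\delta h^\tau$ costs at most
$$\big|[F\bar s\sigma(\bar p)\phi'(\bar a)\,\Gamma_U\delta h^\tau]\big|+C\|\delta h^\tau\|^2.$$
This is at most $C\Lambda$ by (14)–(16). If $F=\Gamma_Ve$, append it to $Z$. It is independent of the range of $\Gamma_U$, so it adds no term to the second identity in (14).

Suppose $\Lambda(\tau_0)=0$. Integrating and using Cauchy–Schwarz gives
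$$\Lambda(\tau)\le C\int_{\tau_0}^\tau\Lambda\sqrt{\log(\mathrm e+1/\Lambda)}+C\sqrt{\tau-\tau_0}\,\Lambda(\tau).$$
On an interval of fixed small length, the last term can be absorbed. The reciprocal of $x\sqrt{\log(\mathrm e+1/x)}$ is not integrable at zero, so Osgood's lemma gives $\Lambda=0$ on that interval. Repeating gives $\Lambda\equiv0$, and hence $s=\bar s$. Call the unique fixed point $c_\star$.

**Convergence.** Whp the overlaps $c_N$ of the true finite pass are bounded and satisfy
$$|c_N(\tau)-c_N(\tau')|\le C(|\tau-\tau'|+1/L)^{1/2}.$$
Enlarging $\mathcal C$ if necessary, linear interpolation shows that their distance from $\mathcal C$ tends to zero.

Let $c\in\mathcal C$ with $c\ne c_\star$, and choose $\tau$ with $|\Phi(c)(\tau)-c(\tau)|=3t>0$. By Section 5.4, the finite pass with imposed mask $\widehat{s(c)}$ converges to the limit pass with mask $s(c)$. By Lemma 1(b) and (12), there is $\delta\in(0,t)$ such that, whp,
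$$\|c_N-c\|_\infty<\delta\quad\Longrightarrow\quad|c_N(\tau)-\Phi(c)(\tau)|<t.$$
These two inequalities are incompatible, so whp $c_N$ avoids the $\delta$-ball around $c$. Finitely many such balls, with halved radii, cover the complement in $\mathcal C$ of any open neighborhood of $c_\star$. Thus $c_N\to c_\star$ uniformly in probability, and Lemma 1(b) gives $s_N\rightsquigarrow s(c_\star)$. ∎

## C Unbounded activations

Suppose $N+\log(LE)=O(N_e)$, so that $\alpha=0$ and $N_e\to\infty$. By (10) and a union bound, whp the restrictions of $U_N,V_N$ to every expert have norm at most $C$, with the expert normed by $\{\cdot^2\}^{1/2}$. In the limit these restrictions are isometries.

If the restrictions of $X,Y$ are bounded, then for any masks
$$\|h^\tau\|\le C+C\int_{[0,\tau)}\|h\|.$$
Gronwall's inequality bounds $h$, and hence $\{\phi(a)^2\}$. The backward pass then has bounded coefficients, which bounds $g$. By (3), the updated restrictions are bounded too. Over the fixed number of steps we therefore have $\{\phi(a)^2\}\le C_0^2$ in every expert.

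In (2), replace $\phi(a)$ by its projection onto the ball of radius $C_0$ within each expert. The same bounds hold for the modified network, so its solutions are those of the original one. The projection is Lipschitz, and it preserves $\rightsquigarrow$ by the law of large numbers within experts. Since $s$ and $p$ are expert fields, the maps $\Psi$ are Lipschitz, the pass is Lipschitz in the mask, and $[y^2]\le C$. Section 5 now applies.

In Appendix A no iteration is needed, since (7) is immediate when $\alpha=0$. The fields are tame, and (14) gives (9). In Appendix B, the first move costs only $C\Lambda$, because $\{|F\phi(a)|\}\le C$. The other moves are unchanged. ∎

## D Gradient flow

**Proof of Proposition 2(a).** Near the initial weights, their velocity is bounded uniformly over masks. So there are $t_0$ and $C$, independent of $\eta_b$, such that any solution has $|\partial_t\sigma(p)|\le C$ on $[0,t_0]$.

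In one layer, put $M(t)=\sum_k(s_k-\kappa)q_k$, summing over experts. This is the maximum of the same expression over all masks with $K$ ones. It is therefore nonnegative and absolutely continuous, and almost everywhere
$$\dot M=\sum_k(s_k-\kappa)\dot q_k\le CE-\eta_bE\kappa(1-\kappa).$$
For large $\eta_b$ this forces $M(t_0)<0$, a contradiction. ∎

**Proof of Proposition 2(b).** Give $\theta=(\tilde u,\tilde v,r,W,w)$ its Hilbert norm, and write the flow as $\dot\theta=\mathcal V(\theta)$. On a fixed ball, Lemma 4 shows that $\mathcal V$ is bounded.

Lemma 3 also gives $\|T-\bar T\|\le C\|\theta-\bar\theta\|$. Indeed, apply it to $(XY^*-\bar X\bar Y^*)/\|\theta-\bar\theta\|$, with $m(I)$ a constant times the share of $\|\theta-\bar\theta\|^2$ carried by depths in $I$. By (12), the forward pass is Lipschitz in $\theta$.

In the backward pass, bounded Lipschitz functions of $(a,p)$ multiply $z$. Splitting $\bar z$ at a level $k\ge1$ and using (12) gives
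$$\|\mathcal V(\theta)-\mathcal V(\bar\theta)\|\le Ck\|\theta-\bar\theta\|+C\max_x\|\bar z1_{|\bar z|>k}\|.\tag{17}$$
If $\psi=\phi$, add the corresponding tail of $\bar w$. The same bound controls differences of outputs and kernels. It holds in the limit and whp in the finite network.

Fix a time horizon. The finite flow satisfies $\|\theta_N(t)-\theta_N(0)\|^2\le t\,\mathrm{Loss}(0)$, so whp it stays in a ball of some fixed radius $B_0-1$. Compare it with gradient descent $\theta_N^\eta$ of step $\eta$, interpolated linearly.

While the limit iterates stay in the ball of radius $B_0$, equation (7) with $\alpha=0$ writes $z$ as a Gaussian of bounded variance plus a bounded term. These bounds are uniform in $\eta$. The same holds for $w$ if $\psi=\phi$. The tails in (17) are thus at most $Ce^{-k^2/C}$. For fixed $\eta$ and $k$, Theorem 1 transfers this bound whp to the finite iterates. Their parameter norms also converge, by the approximation in Section 5.4.

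Up to the first exit of the limit iterates from that ball, Gronwall's inequality gives, whp,
$$\sup_t\|\theta_N(t)-\theta_N^\eta(t)\|\le Ce^{Ck}\big(\eta+e^{-k^2/C}\big).$$
Taking $k$ large and then $\eta$ small makes the right side arbitrarily small. In particular, no exit occurs.

The same estimate shows that the limit iterates are Cauchy as $\eta\to0$. Their limit solves the flow, since (17) makes $\mathcal V$ continuous. Any solution has Gaussian tails of the same kind, so two solutions differ by at most $Ce^{Ck-k^2/C}$ for every $k$, and hence coincide. Finally, apply Theorem 1 at fixed $\eta$ and then let $\eta\to0$ to obtain convergence of the outputs and kernels. ∎
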